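# Asymptotically Optimal Bounds in Stochastic Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic hypergraph matching, each edge has at most $k$ vertices and exists independently with a known probability. Existence is learned by probing, and a probed edge that exists must join the matching. The known approximation ratios, including that of Baveja et al. (Algorithmica 80:3225–3252, 2018), are all $(1+o(1))k$, and the linear program behind them has a gap of this size. We give a randomized polynomial-time $(1/4+\epsilon)k$-approximation of the optimal adaptive policy, for every fixed $\epsilon>0$ and all sufficiently large $k$. It allows arbitrary weights and probabilities, and also patience constraints, provided every patience is at least 2. By a recent hardness result for deterministic hypergraphs, the constant $1/4$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

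**Keywords** Stochastic optimization · Hypergraph matching · Linear programming · Approximation thresholds

## 1 Introduction

For many deterministic optimization problems we know the best ratio achievable in polynomial time. Much less is known when the input is random and is revealed through the algorithm's own irrevocable actions. Baveja et al. [3] end their paper on stochastic matching by asking for such thresholds. We determine the leading term of the threshold for their hypergraph problem, as the edge size grows.

Let OPT be the largest expected value of any adaptive policy, regardless of running time. A *$c$-approximation* is a polynomial-time policy of expected value at least $\mathrm{OPT}/c$. Expectations cover both the input and the policy's own random choices.

## 2 Related Work and Main Contributions

The input is a hypergraph $(V,E)$ whose edges have at most $k$ vertices. Edge $e$ has weight $w_e\ge0$ and exists independently with probability $p_e$. A policy probes edges one at a time, each at most once, and may only probe edges disjoint from its current matching. A probed edge that exists is added to the matching. A vertex $v$ may also have a *patience* $t_v$, which limits the number of probes of edges containing $v$. The objective is the expected weight of the matching.

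Without patience constraints, Bansal et al. [2] obtained the ratio $k+1$, and Baveja et al. [3] improved it to $k+\epsilon+o(1)$. Random-order contention resolution gives slightly less than $k/(1-e^{-k})$ [14]. These results all round the standard matching LP, whose gap is $k-1+1/k$ on a projective plane of order $k-1$, even with all $p_e=1$ [8]. To our knowledge, no ratio $ck$ with a constant $c<1$ was known.

The deterministic case is $k$-set packing. Local search gives about $k/2$ with weights [4] and about $k/3$ without [7], and Neuwohner [16] obtained $0.4986k+O(1)$ with weights. Hu et al. [10] recently showed that the optimal leading constant is $1/4$; see also [17]. For independent sets in $(k+1)$-claw-free graphs, hardness with this constant was proved earlier [13, 15]. These algorithms do not give probing policies, since a policy neither sees the realized hypergraph nor can exchange an edge it has matched. Applying them to the weights $p_ew_e$ loses an unbounded factor, already on a star.

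**Theorem 1** *For every $\epsilon>0$ there is $k_0$ such that, for all $k\ge k_0$, weighted stochastic matching with edges of size at most $k$ has a randomized $(1/4+\epsilon)k$-approximation, provided every patience is unlimited or at least 2. The exponent of the running time depends only on $\epsilon$.*

Hu et al. [10] prove by a randomized reduction that, for every fixed $\epsilon\in(0,1)$ and all sufficiently large $k$, approximating unit-weight $k$-dimensional matching within $(1-\epsilon)k/4$ is NP-hard. This is a special case of our problem with all $p_e=1$. In that case patience plays no role, and repetition turns a guarantee in expectation into one with high probability. Hence:

**Corollary 1** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio of a randomized polynomial-time policy is $(1/4+o(1))k$ as $k\to\infty$, both without patience constraints and with patience at least 2.*

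Raising a patience from 1 to 2 cannot decrease OPT. So Theorem 1 also applies to arbitrary patience values if vertices of patience 1 are allowed one extra probe, in the spirit of the relaxed-patience result of [3].

The proof extends to *stochastic independent set*, where we probe the vertices of a graph and the selected vertices must be pairwise non-adjacent.

**Theorem 2** *For every $\epsilon>0$ and all sufficiently large $k$, weighted stochastic independent set, without patience constraints, has a randomized $(1/4+\epsilon)k$-approximation on graphs with no induced $K_{1,k+1}$.*

Our LP describes, for each edge $u$, a short random sample of the edges that the optimal policy matches around $u$. Such a sample can be reproduced by probing, and it supplies a *batch* of mutually disjoint edges.

The constant 4 arises as follows. Scale the LP so that the neighbors of an edge have total mass at most 1, and split them into parts that interact little. A part of mass $d$ can admit edges at $1/d$ times their LP rate. An edge can ignore one of its parts by arriving in a large batch centered there, because large batches are rare. It ignores a part of mass $d$ with probability $d$. An overall rate $\alpha$ is then sustainable if $\alpha d(1-d)\le1$, which holds for $\alpha\le4$.

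Several ingredients have earlier sources. The rate $1/d$ comes from the random-priority proof of the Caro–Wei bound [6, 19]. The LP uses local distributions, as in [18], and the partitions use random pivots, as in [5]. Starting from a simulated solution and replacing it by real elements resembles stationary contention resolution [1]. Weights are handled by shifting [9], and we use attenuation factors as in [3]. We do not use the algorithms of [10, 17].

*Notation* We write $e\sim f$ if $e\ne f$ and $e\cap f\neq\emptyset$, and then say that $e$ and $f$ *conflict*. Let $N(e)=\{f:f\sim e\}$, let $\partial(v)$ be the set of edges containing $v$, and let $x(X)=\sum_{e\in X}x_e$. We assume $p_e,w_e>0$, and represent unlimited patience by $t_v=|E|+1$.

## 3 Preliminaries

We choose integers $S,m,\Lambda\ge2$ in this order, and then take $k$ large. Put
$$\alpha=\Big(\frac14+\frac1S\Big)^{-1},\quad L=\alpha \exp(S),\quad \gamma=\frac1m,\quad J=2^\Lambda,\quad D=8J,\quad q=\frac{2J}{k}\le1 .$$
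The symbol $C_S$ denotes a constant depending only on $S$. Similarly $C_\gamma$ depends only on $S,\gamma$, and $C_\Lambda$ only on $S,\gamma,\Lambda$. Their values may change between occurrences.

We use the Mecke formula [12, Chap. 4]. If $\eta$ is a Poisson process with finite intensity measure $\nu$ and $\Psi\ge0$, then
$$\mathbb E\sum_{\xi_1,\dots,\xi_r\in\eta\text{ distinct}}\Psi\big(\xi_1,\dots,\xi_r,\eta\setminus\{\xi_1,\dots,\xi_r\}\big)=\int\mathbb E\,\Psi(\xi_1,\dots,\xi_r,\eta)\,d\nu^r. \tag{1}$$
Thus, seen from one of its points, the rest of $\eta$ is an independent copy of $\eta$. If $Y=\sum_{\xi\in\eta}\psi(\xi)$ with $0\le\psi\le c$ and $\mathbb EY\le c$, then (1) gives $\mathbb EY^2\le2c^2$, and so
$$\mathbb E(Y+c)^2\le5c^2. \tag{2}$$

We describe the algorithms with exact real random variables. Polynomial precision and truncation of the Poisson variables cause an exponentially small error. This is negligible because $\mathrm{OPT}\ge\max_ep_ew_e$.

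## 4 A Linear Program for Stochastic Hypergraph Matching

A *list at $u$* is a sequence of at most $D$ distinct, pairwise non-conflicting edges of $N(u)$. The LP has a variable $x_e\ge0$ for each edge, and a variable $y_u(\sigma)\ge0$ for each edge $u$ and each list $\sigma$ at $u$. We write $\sigma e$ for $\sigma$ followed by $e$, and set $y_u(\sigma e)=0$ if this is not a list at $u$.

The LP maximizes $k\sum_ew_ex_e$ subject to the following constraints, for all $u,e,v,\sigma$:
$$x(N(u))\le1,\qquad x_e\le \frac{p_e}{k},\qquad \sum_{f\in\partial(v)}\frac{x_f}{p_f}\le\frac{t_v}{k}, \tag{3}$$
$$y_u(\emptyset)=1,\qquad \sum_fy_u(\sigma f)\le\Big(1-\frac1{4D}\Big)y_u(\sigma), \tag{4}$$
$$y_u(\sigma e)\le qp_e\,y_u(\sigma),\qquad \sum_{f\in\partial(v)}\frac{y_u(\sigma f)}{p_f}\le qt_v\,y_u(\sigma), \tag{5}$$
$$Jx_e\le \ell_u(e):=\sum_{\sigma'} y_u(\sigma' e)\le2Jx_e\qquad\text{if }e\in N(u). \tag{6}$$

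**Lemma 1** *The optimal value of the LP is at least* OPT.

*Proof* Run an optimal policy, and let $kx_e$ be the probability that it matches $e$. Then $kx_e/p_e$ is the probability that it probes $e$. A matching contains at most $k$ edges of $N(u)$. This gives (3), and the objective equals OPT.

Build a list at $u$ during the run. Mark each matched edge of $N(u)$ independently with probability $q$. At each marked edge, close the list permanently with probability $1/(4D)$, and otherwise append the edge. Also close the list when its length reaches $D$. Let $y_u(\sigma)$ be the probability that $\sigma$ is a prefix of the list. Then (4) holds.

Condition on the history up to the moment when the list becomes $\sigma$. For $e$ to come next, it must be probed later, exist, and be marked. This has probability at most $qp_e$ times the probability that $e$ is probed later, which gives (5).

The upper bound in (6) is $qkx_e$. For the lower bound, condition on a run in which $e$ is matched and marked. By Markov's inequality, at least $D$ other edges are marked with probability at most $qk/D=1/4$. The first $D$ closing coins all leave the list open with probability at least $3/4$. Hence $\ell_u(e)\ge\frac9{16}qkx_e\ge Jx_e$. □

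Fix an optimal solution $(x,y)$. To *draw a list at $u$*, start with the empty list. Given the current list $\sigma$, append $e$ with probability $y_u(\sigma e)/y_u(\sigma)$, and stop with the remaining probability. Edge $e$ is then listed with probability $\ell_u(e)$.

## 5 Rounding the Linear Program

This section describes a random process that *accepts* edges from a set $F\subseteq\{e:x_e>0\}$. Section 6 carries it out by probing. Here all edges and neighborhoods are restricted to $F$, and listed edges outside $F$ are ignored. Let $w_{\max}=\max_{e\in F}w_e$.

### 5.1 Partitions and Batches

Let $A$ be the adjacency matrix of $\sim$, and define
$$A_r=(A\,\mathrm{diag}(x))^{r-1}A,\qquad K=\sum_{r\ge1}2^{-r}A_r,\qquad \langle X,X'\rangle=\sum_{f\in X,\,g\in X'}x_fx_gK(f,g).$$
The symmetric matrix $K$ measures how strongly two edges are connected by walks of conflicts. It can be computed by a matrix inversion. From (3) and the definition,
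$$K\le1,\qquad A\le2K,\qquad \sum_gx_gK(f,g)\le1,\qquad \sum_{g\in N(e)}x_gK(f,g)\le2K(f,e). \tag{7}$$
For a set $T$ of edges we write $K(f,T)=\sum_{g\in T}K(f,g)$, and likewise for other matrices.

**Lemma 2** *There is a matrix $\tilde K\ge A$ with $\sum_gx_g\tilde K(f,g)\le C_\gamma$ for all $f$, such that for every edge $e$ and set $T$ we can compute $Q_e(T)\subseteq N(e)$ with*

(a) $\{f\in N(e):K(f,T)\ge\gamma\}\subseteq Q_e(T)\subseteq\{f:\tilde K(f,T)\ge1\}$;

(b) $\langle Q_e(T),\,N(e)\setminus Q_e(T)\rangle\le2\gamma^2$.

*Proof* Let $X_0=\{f:K(f,T)\ge\gamma\}$ and
$$X_{j+1}=X_j\cup\Big\{f:\sum_{g\in X_j}x_gK(f,g)\ge\gamma^2\Big\}.$$
Some $j<m^2$ has $x(N(e)\cap (X_{j+1}\setminus X_j))\le\gamma^2$. Take the first such $j$ and put $Q_e(T)=N(e)\cap X_j$. In (b), the edges of $X_{j+1}\setminus X_j$ contribute at most $\gamma^2$, and so do the edges outside $X_{j+1}$.

Let $M=I+m^2K\,\mathrm{diag}(x)$. Then $\mathbf 1_{X_{j+1}}\le M\mathbf 1_{X_j}$ and $\mathbf 1_{X_0}\le mK(\cdot,T)$. So $\tilde K=mM^{m^2}K$ satisfies (a), and $\tilde K\ge mK\ge A$. By (7), its weighted row sums are at most $m(1+m^2)^{m^2}$. □

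**Types.** A random *type* of $e$ consists of a partition of $N(e)$ and at most one chosen part. Draw independent pivots $u_1,\dots,u_m$, each equal to $u\in N(e)$ with probability $x_u$ and blank otherwise. The *part with pivot $u_j$* is $Q_e(\{u_j\})$ minus the earlier parts. Each uncovered edge forms a singleton part without a pivot.

Given the partition, choose each pivoted part $P$ with probability $x(P)$, and choose no part with the remaining probability. Let $\pi(e,u)$ be the probability that the chosen part has pivot $u$, and $\pi(e,\emptyset)$ the probability that no part is chosen. Then $\pi(e,u)\le mx_u$.

**Batches.** Batches arrive as a Poisson process on the time interval $[0,1]$. There are two kinds.

- For each edge $u$ and each *scale* $j\in\{2,4,\dots,2^\Lambda\}$, batches with *hub* $u$ arrive at rate $Lmx_u/(\Lambda j)$. Such a batch draws a list at $u$. It keeps each listed $e$ independently with probability $jr_{u,e}$, where
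$$r_{u,e}=\frac{x_e\,\pi(e,u)}{mx_u\,\ell_u(e)}\le\frac1J .$$
A kept edge receives a type, conditioned on the chosen part having pivot $u$.
- For each $e$, *private* batches arrive at rate $L\pi(e,\emptyset)$. The list is $(e)$ with probability $x_e$ and is empty otherwise. If listed, $e$ is kept and receives a type conditioned on no part being chosen.

Kept edges are the *members* of the batch. The *item* of a member $e$ is the triple $i=(e,\text{type},T)$, where $T$ is the set of earlier members of its batch. We say that $i$ *lies over* $e$. The member *waives* the edges of its chosen part and the edges of $Q_e(T)$.

Let $Lz_i$ be the expected number of members with item $i$, and discard items with $z_i=0$. There are $|E|^{O(m+D)}$ items, and the $z_i$ can be computed by enumeration.

For each unchosen part $P$, item $i$ has a *port* $\rho=(i,P)$, which also lies over $e$. Put $P_\rho=P\setminus Q_e(T)$. The sets $P_\rho$ partition the non-waived edges of $N(e)$.

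**Lemma 3** (a) *For each $e$ we have $\sum_{i\text{ over }e}z_i=x_e$, and under the weights $z_i/x_e$ the type has its original distribution.*

(b) *For each $e$, $\ \sum_{i\text{ over }e}z_i\sum_{\rho\text{ of }i}\langle P_\rho,N(e)\setminus P_\rho\rangle\le10\gamma x_e$.*

(c) *For each $f$, the expected number of batches in which some member waives $f$ is at most $C_\gamma/\Lambda$.*

*Proof* (a) Each scale at hub $u$ produces the member $e$ at rate $Lx_e\pi(e,u)/\Lambda$. Private batches produce it at rate $Lx_e\pi(e,\emptyset)$.

(b) Consider an ordered pair $(f,g)$ counted in the inner sum. Either it is separated by $Q_e(T)$ or by some $Q_e(\{u_j\})$, or else $f$ is uncovered. By Lemma 2(b), pairs of the first kind contribute at most $4(m+1)\gamma^2\le8\gamma$.

For the second kind, let $b=x(\{u\in N(e):K(f,u)\ge\gamma\})$. Edge $f$ is uncovered with probability at most $(1-b)^m$, and $\sum_{g\in N(e)}x_gK(f,g)\le b+\gamma$. Since $(1-b)^m(b+\gamma)\le2\gamma$, part (a) gives the bound.

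(c) If $f$ lies in a chosen part, the hub $u$ satisfies $\tilde K(f,u)\ge1$. Such batches have total rate at most $(Lm/\Lambda)\sum_ux_u\tilde K(f,u)\le C_\gamma/\Lambda$.

If $f\in Q_e(T)$, then $\tilde K(f,e)\tilde K(f,T)\ge1$. So the sum of $\tilde K(f,e)\tilde K(f,e')$ over pairs of distinct members is at least 1. Given the hub $u$, the list $\sigma$ and the scale $j$, this has probability at most $\min(1,j^2b^2)$, where now $b=\sum_{e\in\sigma}r_{u,e}\tilde K(f,e)$. The law of $b$ does not depend on $j$. Summing two geometric series gives
$$\sum_j j^{-1}\min(1,j^2b^2)\le4b .$$
The total rate of these batches is therefore at most
$$\frac{4Lm}{\Lambda}\sum_ux_u\,\mathbb Eb\le\frac{4L}\Lambda\sum_ex_e\tilde K(f,e)\le \frac{C_\gamma}{\Lambda}.\qquad\square$$

### 5.2 The Rounding Algorithm

For a port $\rho=(i,P)$, let $\kappa_\rho$ be the probability that $P$ is not chosen, given the partition. It is $1-x(P)$ if $P$ has a pivot, and 1 otherwise. The *mass* of the port is $\mu_\rho=z_i/\kappa_\rho$.

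A port $\rho$ *points at* the edges of $P_\rho$. Let $W(e)$ be the set of ports pointing at $e$. Two ports are *adjacent* if each points at the edge over which the other lies. Let $\Gamma(\rho)$ be the set of ports adjacent to $\rho$. For the ports $\rho$ of one item over $e$, the sets $\Gamma(\rho)$ are disjoint subsets of $W(e)$. Put
$$d_\rho=\mu(\Gamma(\rho)),\qquad \theta_\rho=\frac{\alpha z_i}{\mu_\rho\int_0^S\exp(-sd_\rho)\,ds},\qquad h_e=\exp\big(S\mu(W(e))-S\big). \tag{8}$$

**Lemma 4** *The ports over $f$ that point at a given edge $e$ have total mass at most $x_f$. Moreover, $h_e\le1$ and $\theta_\rho\le1$.*

*Proof* Condition on the partition of $N(f)$. The part containing $e$ is unchosen with some probability $\kappa$, and in that case the mass of its port carries the factor $1/\kappa$. The first claim now follows from Lemma 3(a).

It implies $\mu(W(e))\le1$ and $d_\rho\le x(P)$. Also $\kappa_\rho x(P)\le1/4$: for a pivoted part this is $x(P)(1-x(P))\le1/4$, and for a singleton it follows from $x(P)\le1/k$. Finally, $1/\int_0^S\exp(-sd)\,ds\le d+1/S$ for all $d\ge0$. Hence
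$$\theta_\rho\le\alpha\kappa_\rho\big(x(P)+1/S\big)\le\alpha\big(1/4+1/S\big)=1.\qquad\square$$

The algorithm maintains a set of *tokens* $(\rho,s)$, each consisting of a port and a *label* $s\in[0,S]$. An edge $e$ is *free* if there is no token in $W(e)$.

> **Algorithm 1: Rounding on $F$**
>
> 1. Place initial tokens, called *ghosts*, as a Poisson process of intensity $\mu_\rho\,ds$. With probability $\theta_\rho$, give a ghost at $\rho$ an *alarm* at a uniform time in $[0,1]$. Process alarms and batches in time order.
> 2. At the alarm of a ghost $(\rho,s)$, check that it is still present and that no token in $\Gamma(\rho)$ has a smaller label. If so, the ghost *fires*: remove it and all tokens in $\Gamma(\rho)$.
> 3. When a batch arrives, draw its list one entry at a time. Accept each member $e$ that was free just before the batch, independently with probability $h_e$.
> 4. For each port $\rho$ of each accepted member, draw $s_\rho\in[0,S]$ with density proportional to $\exp(-sd_\rho)$. Add the token $(\rho,s_\rho)$, called a *guard*. Also add its *halo*, a Poisson set of tokens of intensity $\mu\times ds$ on $\Gamma(\rho)\times(s_\rho,S]$. These tokens have no alarms.

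Acceptance of a listed edge is decided before the next entry of the list is drawn. The ghosts and halos keep the token set close to its initial law, which is how we control the probability that an edge is free.

**Lemma 5** *If a member $f$ is accepted and a member $e\sim f$ is accepted later, then $f$ waives $e$.*

*Proof* A guard of $f$ at port $\rho$ can be removed only by a ghost in $\Gamma(\rho)\subseteq W(f)$. No such ghost remained when $f$ was accepted, so guards are permanent. If $f$ does not waive $e$, one of its guards lies in $W(e)$, and no later batch accepts $e$. Members of one batch do not conflict. □

### 5.3 Analysis of Algorithm 1

A *proposal* is a member together with its time, its acceptance coin, and the guards and halos it would add, all drawn in advance. We say that it *fires* if it is accepted. We first study the *ideal process*. It follows the same rules, except that proposals arrive singly, as a Poisson process with rate $Lz_i$ for item $i$.

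Ghosts and proposals are called *objects*. The time of a ghost is that of its alarm, if it has one. A ghost *owns* itself, and a proposal owns its guards and halos. A ghost at $\rho$ *reads* itself and all tokens in $\Gamma(\rho)$. A proposal over $e$ reads all tokens in $W(e)$. Two distinct objects are *linked* if one reads a token owned by the other, regardless of times and of which tokens are present.

A *chain* is a walk along links with some positions marked, such that:

- the marked objects have strictly increasing times;
- no two consecutive positions are unmarked;
- the last position is marked.

For $X\subseteq N(e)$, a *seed of $(e,X)$* is a proposal over an edge of $X$, or a ghost in $W(e)$ over an edge of $X$. Let $R(e,X)$ be the set of objects that end a chain starting at such a seed. The next lemma is proved in the Appendix.

**Lemma 6** *In the ideal process, for all $X\subseteq N(e)$ and $X'\subseteq N(e')$,*
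$$\mathbb E\,|R(e,X)\cap R(e',X')|\le C_S\big(x(X\cap X')+\langle X,X'\rangle\big).$$
*This remains true after adding an independent Poisson set of ghosts without alarms, of intensity at most $2\mu_\rho\,ds$.*

**Lemma 7** *The expected weight accepted by the ideal process is at least $\alpha\sum_{e\in F}w_ex_e-C_S\gamma\,w_{\max}\,x(F)$.*

*Proof* Let $G_\tau(\Sigma)$ be the expected weight accepted during $(\tau,1]$ if the token set at time $\tau$ is $\Sigma$. Alarms at times up to $\tau$ are ignored. Let $\Pi$ have the law of the initial ghost set, and put $g(\tau)=\mathbb EG_\tau(\Pi)$. Then $g(1)=0$, and we must bound $g(0)$.

For an item $i$ over $e$, draw labels $s_\rho$ as in Step 4, independently of $\Pi$. Let $\Pi_e$ be $\Pi$ without its tokens in $W(e)$, and let $\Pi_\rho$ be $\Pi$ without its tokens in $\Gamma(\rho)$. Let $H_\rho$ consist of the guard $(\rho,s_\rho)$ and the tokens of $\Pi$ in $\Gamma(\rho)$ with label above $s_\rho$.

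Suppose a state contains $H_\rho$ and has no other token in $\Gamma(\rho)$. No ghost of $H_\rho$ can fire while the guard is present, and only these ghosts could remove the guard. So the guard is permanent, and these ghosts behave exactly like a halo.

We compare $g(\tau-\delta)$ with $g(\tau)$. The function $G$ is bounded and all rates are finite. Up to an error $O(\delta^2)$, uniform in $\tau$ for a fixed instance, it suffices to consider one event in $(\tau-\delta,\tau]$.

- A proposal of item $i$ arrives and is accepted at rate $Lz_ih_e\exp(-S\mu(W(e)))=\alpha z_i$. Given this event, the state has the law of $\Pi_e$. It changes to a state that behaves like $\Pi_e\cup\bigcup_\rho H_\rho$.
- By (1), a ghost at $\rho$ with label $s$ fires at rate $\theta_\rho\mu_\rho\exp(-sd_\rho)\,ds$. By (8), the total rate is again $\alpha z_i$, and the label has the law of $s_\rho$. Given this event, the state changes from $\Pi_\rho\cup H_\rho$ to $\Pi_\rho$. Here the firing ghost plays the part of the guard, since $G_\tau$ ignores its alarm.

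Therefore
$$g(\tau-\delta)-g(\tau)=\delta\,\alpha\sum_e\sum_{i\text{ over }e}z_i\big(w_e+\Delta_i(\tau)\big)+O(\delta^2), \tag{9}$$
where
$$\Delta_i(\tau)=\mathbb E\Big[G_\tau\Big(\Pi_e\cup\bigcup_\rho H_\rho\Big)-G_\tau(\Pi_e)\Big]-\sum_\rho\mathbb E\big[G_\tau(\Pi_\rho\cup H_\rho)-G_\tau(\Pi_\rho)\big].$$
Order the ports of $i$ and put $\Pi'_\rho=\Pi_e\cup\bigcup_{\rho'<\rho}H_{\rho'}$. Telescoping gives
$$\Delta_i(\tau)=\sum_\rho\mathbb E\big[G_\tau(\Pi'_\rho\cup H_\rho)-G_\tau(\Pi'_\rho)-G_\tau(\Pi_\rho\cup H_\rho)+G_\tau(\Pi_\rho)\big]. \tag{10}$$

Fix $\rho$ and run these four states with the same proposals. Define the sets $R$ using all of $\Pi$. Suppose two of the states differ only in seeds of $(e,X)$ and in guards at ports $\rho'$ of $i$ with $P_{\rho'}\subseteq X$. We claim that every object $o$ that fires in exactly one of the two runs belongs to $R(e,X)$.

We use induction on time. Just before its time, $o$ reads a token that is present in exactly one run. If this token is one of the initial differences, then $o$ is a seed or is linked to one. Otherwise it is not a guard of $i$, as these are permanent. Its owner, or a ghost reading it, must then have fired earlier in exactly one run. A chain ending at that object extends to $o$, through the token's owner if necessary. This proves the claim.

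The claim applies with $X=P_\rho$ to adding $H_\rho$, and with $X=N(e)\setminus P_\rho$ to replacing $\Pi_\rho$ by $\Pi'_\rho$. So the contribution of a proposal to the four terms in (10) cancels unless it lies in both $R(e,P_\rho)$ and $R(e,N(e)\setminus P_\rho)$. It is always at most $2w_{\max}$ in absolute value. By Lemma 6,
$$|\Delta_i(\tau)|\le C_S\,w_{\max}\sum_\rho\langle P_\rho,N(e)\setminus P_\rho\rangle .$$
Insert this in (9), apply Lemma 3(a) and (b), sum over a partition of $[0,1]$, and let $\delta\to0$. □

A member waives the neighbors that are strongly connected to earlier members of its batch. As a result, two members of a batch rarely influence the same later decision. This gives the following lemma, also proved in the Appendix.

**Lemma 8** *The expected weights accepted by Algorithm 1 and by the ideal process differ by at most $C_S\gamma\,w_{\max}\,x(F)$.*

## 6 An Algorithm Achieving a $(1/4+\epsilon)k$ Approximation Ratio

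### 6.1 The Probing Policy

**Weight classes.** Let $w(x)=\sum_{e\in E}w_ex_e$ and $B=SL^2$. Give each edge with $x_e>0$ the level $\lfloor\log_Bw_e\rfloor$. Discard the levels in the residue class modulo $S$ that contributes least to $w(x)$. Each remaining run of $S-1$ consecutive levels forms a *class*. Weights within a class differ by a factor of at most $B^S$, and weights in different classes by a factor of at least $B$.

We run Algorithm 1 independently on each class, heaviest first. Choose $\gamma$ small enough in terms of $S$. Then Lemmas 7 and 8 show that the total expected accepted weight is at least
$$(\alpha-1/S)(1-1/S)\,w(x). \tag{11}$$

**Drawing lists by coins.** Suppose the next entry of a list should be $e$ with probability $a_e$. Go through the edges in a fixed order, toss for $e$ a coin of bias $a_e/(1-\sum_{f<e}a_f)$, and take the first edge that gets heads. For a list at a hub, (4) bounds this bias by $4Da_e$. A private batch uses one coin, of bias $x_e$. Let $Y_e$ be the sum of the biases of all coins tossed for $e$, over all classes.

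**Coupling coins with edges.** For each $e$, privately draw $U_e^+$ uniformly from $[0,p_e]$ and, if $p_e<1$, draw $U_e^-$ uniformly from $(p_e,1]$. Let $U_e=U_e^+$ if $e$ exists, and $U_e=U_e^-$ otherwise. Then $U_e$ is uniform on $[0,1]$.

Keep a pointer $b_e$, initially 0. A coin of bias $c$ moves it to $b_e+c(1-b_e)$, and shows heads if the new pointer is at least $U_e$. After the first heads for $e$, freeze the pointer and use private coins. This gives all coins their correct conditional probabilities, and $b_e\le Y_e$.

The *critical toss* of $e$ is the one at which its pointer first reaches $U_e^+$. All earlier coins for $e$ show tails whether or not $e$ exists. So the state of $e$ is not needed before this toss.

> **Algorithm 2: Stochastic hypergraph matching**
>
> 1. Solve the LP and form the weight classes. Run Algorithm 1 on the classes, heaviest first, using the coins above.
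> 2. Before each toss for an edge $e$, draw the private random choices that would follow heads. These determine whether heads would make $e$ an accepted member.
> 3. At the critical toss of $e$, probe $e$ if heads would make it an accepted member and the probe is legal. Otherwise simulate the state of $e$ by a private coin of bias $p_e$.

A probe is legal if it respects the current matching and all patience constraints, so the policy is always feasible. Whether probed or simulated, the state used for $e$ is a Bernoulli($p_e$) variable independent of the past. We may therefore regard these states as drawn in advance, and the runs of Algorithm 1 have exactly the law analyzed above. Every matched edge is an accepted member.

### 6.2 Analysis of Algorithm 2

**Lemma 9** *The expected weight of accepted members that are not matched is at most $(1/S+C_\gamma/\Lambda+C_\Lambda/k)\,w(x)$.*

*Proof* Call $f$ a *failure* if its critical toss occurs and the state used for it is "absent". Every unsuccessful probe is a failure. For a member $e$, consider four events:

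1. another batch lists $e$ or has a member that waives $e$;
2. a member in a heavier class conflicts with $e$;
3. $Y_e>p_e$;
4. for some $v\in e$, at least $t_v$ edges of $\partial(v)$ are failures.

Suppose the member is accepted and none of these occurs. Its listing is then the first heads for $e$, so $U_e\le Y_e\le p_e$. Hence $U_e=U_e^+$, and this toss is critical. By Lemma 5, no matched edge conflicts with $e$. All earlier probes at its vertices were therefore unsuccessful, and each of these vertices has patience left. So $e$ is probed and matched.

It remains to bound the expected weight of all members for which one of the events occurs. The expected number of members equal to $e$ is at most $Lx_e$. By (1), we may fix the member's batch and treat the other batches as an independent copy of the whole process.

*Event 1.* The expected number of times $e$ is listed equals $\mathbb EY_e$. By (3) and (6),
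$$\mathbb EY_e\le Lx_e+\sum_{u\in N(e)}Lmx_u\cdot2Jx_e\le C_\Lambda x_e. \tag{12}$$
With Lemma 3(c), Event 1 has probability at most $C_\Lambda/k+C_\gamma/\Lambda$.

*Event 2.* The classes are independent, so the expected weight affected is at most
$$\sum_f\sum_{e\in N(f)}L^2x_ex_f\frac{w_f}B\le \frac{w(x)}S .$$

*Event 3.* Let $Y$ be either $Y_e/p_e$ or $\bar Y_v=t_v^{-1}\sum_{f\in\partial(v)}Y_f/p_f$. In both cases $Y$ is a sum over batches. By (5), a batch with a hub contributes at most $4D^2q$. By (3), a private batch contributes at most $1/k$. By (3) and (12), $\mathbb EY\le C_\Lambda/k$. So (2) gives
$$\mathbb EY^2\le C_\Lambda/k^2, \tag{13}$$
even with the fixed batch included. Event 3 thus has probability at most $C_\Lambda/k^2$.

*Event 4.* Condition on the complete runs of Algorithm 1, including all coin outcomes. This confines each $U_f$ to an interval, so failures of different edges are conditionally independent.

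We claim that $f$ is a failure with conditional probability at most $Y_f/p_f$. We may assume $Y_f<p_f$. If $f$ got heads, then $U_f<p_f$ and it is not a failure. Otherwise we have conditioned on $U_f>b_f$, where $b_f$ is the final pointer, and the probability is
$$\frac{(1-p_f)\,b_f/p_f}{1-b_f}\le\frac{Y_f}{p_f}.$$

Now count ordered pairs of failures in $\partial(v)$. Since $t_v\ge2$, there are at least $t_v$ failures with conditional probability at most
$$\frac{(t_v\bar Y_v)^2}{t_v(t_v-1)}\le2\bar Y_v^2 .$$
By (13) and a union bound over the at most $k$ vertices of $e$, Event 4 has probability at most $C_\Lambda/k$.

Multiply the bounds for Events 1, 3 and 4 by $Lx_ew_e$, sum over $e$, and add the bound for Event 2. □

*Proof of Theorem 1* Given $S$ and $\gamma$, choose $\Lambda$ with $C_\gamma/\Lambda\le1/S$. Then choose $k_0\ge2J$ with $C_\Lambda/k_0\le1/S$. By (11) and Lemma 9, for $k\ge k_0$ the expected weight of the matching is at least
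$$\Big[\Big(\alpha-\frac1S\Big)\Big(1-\frac1S\Big)-\frac3S\Big]w(x).$$
By Lemma 1, $w(x)\ge\mathrm{OPT}/k$. The bracket tends to 4 as $S\to\infty$, so a large enough $S$ gives the ratio $(1/4+\epsilon)k$.

The parameters $S,m,\Lambda$ depend only on $\epsilon$. The size of the LP, the numbers of items and ports, and the expected numbers of batches and tokens are therefore polynomial, with exponents depending only on $\epsilon$. □

*Proof of Theorem 2* Let $E$ be the vertex set of the graph and let $\sim$ be adjacency. Omit the constraints involving $t_v$ and omit Event 4. The only other use of the hypergraph was in Lemma 1, where a feasible solution must contain at most $k$ elements of each $N(u)$. This holds when there is no induced $K_{1,k+1}$. □

## 7 Conclusion

For large $k$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, stochastic hypergraph matching with unlimited patience or patience at least 2 has the same leading approximation constant as its deterministic version.

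We do not know whether this holds when some vertices have patience 1 and no violation is allowed. A single unsuccessful probe then blocks a vertex, and the second-moment argument for Event 4 no longer applies. Our $k_0$ is also very large, so the result gives no improvement for graphs or other small values of $k$. Finding the lower-order terms of the threshold remains open.

## Appendix A: Proofs for Sect. 5

### A.1 Proof of Lemma 6

If a chain visits an object twice, remove the segment between the visits, and mark the merged position if either visit was marked. The result is again a chain. So we may restrict attention to chains that are simple paths.

Let $o\in R(e,X)\cap R(e',X')$. Take a simple chain from a seed of $(e,X)$ to $o$, with $r_1\ge1$ objects. Take a second one from a seed of $(e',X')$ to $o$, and stop it where it first meets the first chain. Let it have $r_2\ge0$ objects before that point. The union is a tree on $r=r_1+r_2$ distinct objects. It contains disjoint sequences of at least $\lfloor r_1/2\rfloor$ and $\lfloor r_2/2\rfloor$ objects, each with increasing times. We bound the expected number of such trees.

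For each link of the tree, choose a token witnessing it. If this is a halo token, insert it as a new node between its owner and its reader. A halo token witnessing several links is inserted only once. The resulting tree has at most $2r$ nodes and two properties:

- neighboring nodes lie over conflicting edges;
- the port of each ghost or halo node points at the edge of each of its neighbors.

For given $r_1,r_2$ there are at most $c^r$ shapes, for an absolute constant $c$. A shape records the tree, the kinds of its nodes, the ownership of halo tokens, and the marks.

Fix a shape and root it at the seed of $(e,X)$. Fix also the edge over which each node lies, and apply (1), first to the objects and then to their halos.

A proposal over $f$ contributes a factor of at most $Lx_f$. A ghost or halo node over $f$ must point at the edge of its parent, or at $e$ if it is the root. By Lemma 4 it contributes at most $3Sx_f$. These bounds also hold per unit of time for the marked objects, so the order restrictions contribute at most $1/(\lfloor r_1/2\rfloor!\,\lfloor r_2/2\rfloor!)$.

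Now sum the product of the $x_f$ over all choices of edges. Nodes off the path between the two seeds can be summed out leaf by leaf, each giving a factor of at most 1 by (3). If that path has length 0, what remains is $x(X\cap X')$. If it has length $l\ge1$, then $l\le2r$ and what remains is
$$\sum_{f\in X,\,g\in X'}x_fx_gA_l(f,g)\le 4^{r}\langle X,X'\rangle .$$
Hence the expectation in the lemma is at most
$$\big(x(X\cap X')+\langle X,X'\rangle\big)\sum_{r_1,r_2}\frac{C_S^{\,r_1+r_2}}{\lfloor r_1/2\rfloor!\,\lfloor r_2/2\rfloor!},$$
and the series converges. □

### A.2 Proof of Lemma 8

Let $\nu$ be the intensity measure of batches, where a batch includes all the data of its proposals. Realize the ideal process as a Poisson process of pairs $(\beta,l)$, with intensity $\nu(d\beta)$ for each member $l$ of $\beta$. The pair proposes member $l$ only.

Let $\phi(e,\tau)$ and $\phi^*(e,\tau)$ be the probabilities that $e$ is free just before time $\tau$ in Algorithm 1 and in the ideal process. By (1), the difference to be bounded is at most
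$$w_{\max}\sum_eLx_e\int_0^1|\phi(e,\tau)-\phi^*(e,\tau)|\,d\tau. \tag{14}$$

**Exploring backward.** Use the same ghosts in both processes, and reveal them all. Start a queue with a root, regarded as a proposal over $e$ at time $\tau$. Process each queued object $o$ once, as follows.

1. Search the region of all possible proposals that are strictly earlier than $o$ and own a token read by $o$. Reveal and queue the proposals in it.
2. Consider the tokens read by $o$ that are ghosts or halo tokens of these proposals. Queue each ghost that reads one of them and has an alarm earlier than $o$.

Guards are never removed. So the presence of every token read by $o$, just before the time of $o$, is determined by which of these earlier objects fire. By induction on time, whether $e$ is free is a function of the ghosts and the revealed proposals. It is the same function in both processes.

**Coupling.** Call a batch *doubled* if at least two of its members lie in the union of the searched regions. We couple the explorations so that they agree unless the ideal one reveals a pair $(\beta,l)$ with $\beta$ doubled.

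Suppose they agree so far, and the next step enlarges the searched union from $\mathcal U$ to $\mathcal U'$. In Algorithm 1, a new proposal may come from a batch already seen, which is then doubled. All other new proposals come from batches with no member in $\mathcal U$. By the independence of a Poisson process on disjoint sets [11], these batches still form a Poisson process of intensity $\nu$.

Couple each such batch $\beta$ that meets $\mathcal U'$ with the ideal pair $(\beta,l)$, where $l$ is its first member in $\mathcal U'$. The intensities are equal. Every other new ideal pair belongs to a doubled batch. So the two steps reveal the same proposals unless a revealed ideal pair is doubled.

By (1), the sum in (14) is therefore at most the expected number of proposals $o$ of the ideal process whose exploration reveals a doubled pair.

**Counting doubled pairs.** Suppose the exploration from $o$ reveals $(\beta,l)$, and another member $l'$ of $\beta$ lies in a searched region. Let $e_l$ be the edge of member $l$, and $X_l$ the set of its non-waived neighbors. Use the same notation for $l'$.

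There are processed objects $o_1,o_2$, both later than $\beta$, that read a token of $l$ and a token of $l'$ respectively. Retracing the exploration gives chains from $o_1$ and from $o_2$ to $o$. Their marked objects are all later than $\beta$. Their unmarked objects enter only as owners of the tokens in step 2.

Delete the proposal $(\beta,l)$, and add the halo tokens of $l$ and $l'$ as ghosts without alarms. Both chains survive, since an unmarked occurrence of $(\beta,l)$ can be replaced by the relevant halo token. If $o_1$ reads a guard of $l$, it is a seed of $(e_l,X_l)$. If it reads a halo token of $l$, it is linked to such a seed. The same holds for $o_2$ and $l'$. So in the modified system,
$$o\in R(e_l,X_l)\cap R(e_{l'},X_{l'}).$$

Apply (1) to the pair $(\beta,l)$, and condition on the items and labels of $\beta$. The added ghosts form an independent Poisson set of intensity at most $2\mu_\rho\,ds$, so Lemma 6 applies. Using the symmetry of its bound and then (7), the expected number of such $o$ is at most
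$$C_S\int\sum_{l}\sum_{l'<l}\Big(x\big(X_l\cap N(e_{l'})\big)+\langle X_l,N(e_{l'})\rangle\Big)\,d\nu\ \le\ C_S\int\sum_l\sum_{f\in X_l}x_f\sum_{l'<l}K(f,e_{l'})\,d\nu .$$
Member $l$ does not waive $f$, so the innermost sum is less than $\gamma$ by Lemma 2(a). Also $x(X_l)\le1$, and the expected total number of members is $Lx(F)$. The bound is thus $C_S\gamma\,x(F)$, and (14) gives the lemma. □
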